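\documentclass[reqno,a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs,float}
\usepackage[margin=1.05in]{geometry}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\renewcommand{\arraystretch}{1.3}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\X}{\mathscr X}
\newcommand{\Y}{\mathscr Y}
\newcommand{\K}{\mathscr K}
\newcommand{\eps}{\varepsilon}
\newcommand{\dY}{d_{\Y}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1}}

\title[Universality of the Geometric (Hyper)Transformer]
{Universality of the Geometric (Hyper)Transformer:\\ An Elementary Proof}
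\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Acciaio, Kratsios and Pammer proved that geometric hypertransformers approximate causal maps with values in a large class of metric spaces, and bounded the size of the networks involved. We give a short proof of their theorem, including its complexity estimates and compression rates, for all three of their classes of activation functions. The attention weights need not be approximated: projecting one explicit affine map onto the simplex already gives a partition of unity subordinate to a cover by small balls. This removes random projections, Wasserstein estimates and extension theorems from the argument, and leaves a decoder with one hidden layer. The encoder and the hypernetwork are also constructed directly. The only result on neural networks that we quote is the classical universal approximation theorem, and only for non-trainable activation functions.
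\end{abstract}

\maketitle

\noindent\textbf{MSC:} 68T07, 41A65, 30L99.

\section{Introduction}

A causal map $F:\X^\Z\to\Y^\Z$ turns one time series into another without looking ahead. In stochastic analysis its values are often conditional laws, so that $\Y$ is a metric space with no linear structure. For such targets, Acciaio, Kratsios and Pammer \cite{AKP} introduced the \emph{geometric hypertransformer} (GHT). An encoder reads a window of the input path, a decoder mixes finitely many points of $\Y$, and a hypernetwork updates the encoder as time passes. Their main result \cite[Theorem 4.11]{AKP} states that GHTs approximate every causal map of approximable complexity, with bounds on all three components.

The heart of their proof is the construction of the decoder \cite[Theorem 3.8]{AKP}. It obtains mixing weights from the Lipschitz random projections of \cite{BDS} on a snowflaked space, transfers estimates between the Wasserstein, total variation and Euclidean metrics, and approximates the weights by a deep network. That network and the encoder rest on an extension theorem \cite{BDS}, three approximation theorems \cite{SYZfloor,KP,KL} and a parallelization result \cite{CJR}. The hypernetwork rests on the memorization theorem of \cite{YSJ}.

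We use none of these results. Our starting point is the following observation.
\[
\textit{Geometric attention with affine scores is already universal.}
\]
Indeed, the projection onto the simplex gives weight zero to every score that is more than $1$ below the largest. Up to a common term, squared distances from $z$ to the points of a net are affine in $z$. Affine scores can therefore put all the weight on net points near $z$. The values of these weights do not matter, since any mixture of points close to the target is close to the target.

This observation alone yields the approximation statement (Remark~\ref{rem:affine}). For the size estimates we add a direct construction of the encoder on a grid. We also store the current time in an idle neuron, which turns the construction of the hypernetwork into interpolation on the integers.

\subsection*{Related Work}
The closest precedent for our decoder is the softmax partition of unity of Shi and Liao \cite[Lemma 1]{SL}, who use the same affine scores for real-valued targets; see also the max-affine partitions of \cite{LHSL}. The sparsity of the simplex projection is well known from its use as ``sparsemax'' \cite{MA}. Our contribution here is to combine these two facts with the mixing inequality of \cite{AKP}. The static theory was extended to Polish spaces in \cite{KLLHD}, where the weights are still generated by a Euclidean universal approximator.

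The other constructions also adapt known devices. Numbering cells with floor neurons and extracting digits is the method of Shen, Yang and Zhang \cite{SYZfloor,SYZthree}. Registers and approximate identity neurons are taken from Kidger and Lyons \cite{KL}, envelopes of cones from McShane \cite{McS}, and running maxima in narrow networks from Hanin and Sellke \cite{HS}. Extra coordinates that distinguish time steps appear in \cite{GKL}. Lemma~\ref{lem:interp} is a vector-valued variant of the blockwise interpolation in \cite{SYZcomp}; see also \cite[Lemma B.1]{Nag}.

\subsection*{Organization of Paper}
Section~\ref{s:prelim} fixes the definitions. Sections~\ref{s:static} and~\ref{s:dynamic} state the static and dynamic results. Section~\ref{s:disc} checks that they imply the estimates of \cite{AKP}. Four table entries there are false as printed; we prove corrected entries and show why each correction is needed. All results are proved in Section~\ref{s:proofs}.

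\section{Preliminaries}\label{s:prelim}

The definitions are those of \cite{AKP}. We write $\|\cdot\|$ for the Euclidean norm and $t_+=\max\{t,0\}$. Compact sets are nonempty, H\"older exponents lie in $(0,1]$, and H\"older constants are taken positive.

\subsection{Feedforward Networks}
A network with multi-index $[d]=(d_0,\dots,d_{J+1})$ alternates affine maps $\R^{d_j}\to\R^{d_{j+1}}$ with $J$ hidden layers, in which each neuron applies a function $\sigma_a$ with its own parameter $a\in\R^2$. It has depth $J$, width $\max_jd_j$, and
\[
P=\sum_{j=0}^Jd_{j+1}(d_j+3)-2d_{J+1}
\]
parameters. We write $\hat f_\theta$ for the network with parameter vector $\theta\in\R^P$. The activation function is of one of three types.
\begin{itemize}
\item \textbf{Singular:} $\sigma_a(t)=a_1\max\{t,a_2t\}+(1-a_1)\lfloor t\rfloor$.
\item \textbf{Smooth:} the same, with a non-polynomial $\sigma^\star\in C^\infty(\R)$ in place of $\lfloor\cdot\rfloor$.
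\item \textbf{Classical:} $\sigma_a=\sigma^\star$ is continuous, non-affine, and has a nonzero derivative at some point $t_*$.
\end{itemize}
In the first two cases one neuron computes any of $t$, $t_+$ and $|t|$, and in the first it also computes $\lfloor t\rfloor$. We say that an identity neuron \emph{carries} its input. In the classical case,
\begin{equation}\label{eq:id}
\frac{\sigma^\star(t_*+\delta t)-\sigma^\star(t_*)}{\delta\,(\sigma^\star)'(t_*)}\longrightarrow t
\qquad\text{locally uniformly as }\delta\to0 .
\end{equation}
Since $\sigma^\star$ is continuous, identity neurons can then be replaced by $\sigma^\star$-neurons, keeping the multi-index, with arbitrarily small error on a given compact set.

\subsection{QAS Spaces and Geometric Transformers}
Let $\Delta_N$ be the probability simplex in $\R^N$ and $\Pi:\R^N\to\Delta_N$ the Euclidean projection.

\begin{definition}[QAS Space]
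A \emph{QAS space} is a metric space $(\Y,\dY)$ with maps $\eta:\bigcup_N(\Delta_N\times\Y^N)\to\Y$ and $Q_q:\R^{D_q}\to\Y$, $q\in\N_+$, such that the ranges of the $Q_q$ increase to a dense set and, for some constants $C_\eta,p\ge1$,
\begin{equation}\label{eq:mix}
\dY\big(\eta(w,(y_j)_{j=1}^N),y_i\big)\le C_\eta\Big(\sum_{j=1}^Nw_j\,\dY(y_i,y_j)^p\Big)^{1/p},\qquad i=1,\dots,N.
\end{equation}
\end{definition}

For compact $S\subseteq\Y$ and $\tau>0$, let $q(S,\tau)$ be the least $q$ such that the open $\tau$-neighbourhood of the range of $Q_q$ contains $S$. It is finite, because these neighbourhoods form an increasing open cover of $\Y$. The quantization modulus of \cite{AKP} is $D_{q(S,\tau)}$.

\begin{definition}[Geometric Transformer]
A \emph{geometric transformer} is a map
\[
\hat\rho(z)=\eta\big(\Pi(\hat u(z)),(y_1,\dots,y_N)\big),\qquad z\in\R^L,
\]
where $\hat u:\R^L\to\R^N$ is a network and $y_1,\dots,y_N$ lie in the range of some $Q_q$.
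\end{definition}

By \eqref{eq:mix}, every geometric transformer has bounded range.

\subsection{Metric Capacity}
For compact $Z\subseteq\R^L$, let $\kappa(Z)$ be the largest number of disjoint open balls of radius $r/5$ contained in an open ball of radius $r$, over all $r>0$. Balls are taken in the metric space $Z$. This is $\kappa_Z(5^{-1})$ in \cite{AKP}. It is at least $2$ unless $Z$ is a point.

\section{Static Case: Affine Scores are Universal}\label{s:static}

From now on, $\Y$ is a QAS space and $\sigma$ is of any of the three types.

\begin{theorem}[Universality with One Hidden Layer]\label{thm:static}
Let $Z\subseteq\R^L$ be compact, let $\rho:Z\to\Y$ be $\alpha$-H\"older with constant $H$, and let $\eps_A,\eps_Q,\eps_{NN}>0$. There is a geometric transformer $\hat\rho$ with multi-index $(L,L,N)$ and $q=q(\rho(Z),\eps_Q/(3C_\eta))$ such that
\[
\sup_{z\in Z}\dY(\rho(z),\hat\rho(z))\le\eps_A+\eps_Q+\eps_{NN}.
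\]
Here $N$ is the least number of closed balls of radius $r=(\eps_A/(3C_\eta H))^{1/\alpha}$, centred in $Z$, that cover $Z$. If $r\ge\diam Z$ then $N=1$, and otherwise
\begin{equation}\label{eq:N}
N\le\kappa(Z)^{\lceil\log_2(\diam(Z)/r)\rceil}.
\end{equation}
\end{theorem}

The encoders are supplied by the following Euclidean statement.

\begin{proposition}[Euclidean Approximation]\label{prop:enc}
Let $R,\tau>0$, let $K\subseteq\R^s$ be compact with $\diam K\le R$, and let $g:K\to\R^L$ be $\alpha$-H\"older with constant $H$. There is a network $\hat g$, with the hidden layers listed in Table~\ref{tab:enc}, such that $\sup_K\|g-\hat g\|\le4\sqrt L\,R^\alpha\tau$.
\end{proposition}

\begin{table}[H]
\centering\small
\caption{The network of Proposition~\ref{prop:enc}.}\label{tab:enc}
\begin{tabular}{@{}llll@{}}
\toprule
\textbf{Activation}&\textbf{Depth}&\textbf{Hidden layer sizes}&\textbf{Parameters}\\
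\midrule
Singular&$3sD+2$&$s,\,W+2,\dots,W+2,\,L+1$&$W,D\in\N_+$, $Hs^{\alpha/2}W^{-\alpha D}\le\tau$\\
Smooth&$L(2s+1)G^s$&all $s+L+1$&$G=\lceil s(H/\tau)^{1/\alpha}\rceil$\\
Classical&any large enough&all $s+L+1$&--\\
\bottomrule
\end{tabular}
\end{table}

\section{Dynamic Case: Approximation of Causal Maps}\label{s:dynamic}

\subsection{Causal Maps and the GHT Model}
Fix $\X\subseteq\R^d$ and a time grid $(t_n)_{n\in\Z}$ with $0<t_{n+1}-t_n\le\delta_+$. Give $\X^\Z$ the product topology and write $x_n$ for the value of a path at time $t_n$. Given a memory length $m\ge1$, put $s=(m+1)d$ and $x_{[n]}=(x_{n-m},\dots,x_n)\in\R^s$. A map $F:\X^\Z\to\Y^\Z$ is \emph{causal} if $F(x)_n$ depends only on $(x_k)_{k\le n}$.

\begin{definition}[Approximable Complexity]\label{def:AC}
A causal map $F$ has \emph{approximable complexity} if for each $\eps>0$ there are $m,L\in\N_+$ and $c_{AC}(\cdot,\eps):\Z\to[1,\infty)$ with the following property. For each compact $\K\subseteq\X^\Z$ there are an exponent $\alpha$ and $\alpha$-H\"older maps $f:\R\times\X^{m+1}\to\R^L$ and $\rho:\R^L\to\Y$ such that $F^\circ(x)_n=\rho(f(t_n,x_{[n]}))$ satisfies
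\begin{equation}\label{eq:AC}
\eps_0:=\sup_{n\in\Z}\sup_{x\in\K}\frac{\dY(F(x)_n,F^\circ(x)_n)}{c_{AC}(n,\eps)}<\frac\eps4 .
\end{equation}
\end{definition}

Writing $\eps/4$ for $\eps$ only reparametrizes $m$, $L$ and $c_{AC}$. The proof of \cite[Theorem 4.11]{AKP} begins with the same normalization.

\begin{definition}[Geometric Hypertransformer]
A \emph{GHT} with horizon $N_T\in\N_+$ consists of a geometric transformer $\hat\rho$, a multi-index for the encoders $\hat f_\theta$, $\theta\in\R^P$, an initial parameter $\theta_{-N_T}$, and a ReLU network $h:\R^P\to\R^P$. It is the causal map
\[
\hat F(x)_n=\hat\rho\big(\hat f_{\theta_{\bar n}}(x_{[n]})\big),\qquad
\theta_{k+1}=h(\theta_k)\quad\text{for }-N_T\le k<N_T,
\]
where $\bar n$ denotes the point of $\{-N_T,\dots,N_T\}$ nearest to $n$.
\end{definition}

\subsection{Main Result}
Let $F$ have approximable complexity. Fix a compact $\K\subseteq\X^\Z$, an error $\eps>0$ and a horizon $N_T\in\N_+$. Take $f,\rho$ as in Definition~\ref{def:AC}, with H\"older constants $H_f,H_\rho$, and put
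\[
K_n=\{x_{[n]}:x\in\K\},\qquad \xi=\Big(\frac{\eps}{8H_\rho}\Big)^{1/\alpha},\qquad \omega(u)=H_\rho H_f^\alpha u^{\alpha^2}.
\]
Let $R>0$ bound $\diam K_n$ for $|n|\le N_T$, and let $Z\subseteq\R^L$ be the closed $\xi$-neighbourhood of the compact set $\bigcup_{|n|\le N_T}f(t_n,K_n)$.

The \emph{compression rate} is $c_\eps(n)=1$ for $|n|\le N_T$. For $|n|>N_T$ and arbitrary $\K$ it is
\begin{equation}\label{eq:worst}
c_\eps(n)=\frac4\eps\max\Big\{1,\ \sup_{x\in\K}\dY(F^\circ(x)_n,F^\circ(x)_{\bar n})\Big\}.
\end{equation}
If $\K$ lies in one of the path spaces of Table~\ref{tab:rates}, one may instead take
\begin{equation}\label{eq:rate}
c_\eps(n)=\frac4\eps\,\omega\big((|n|-N_T)\delta_++dm\,\beta(n)\big),
\end{equation}
and the term $(|n|-N_T)\delta_+$ may be dropped if $f$ does not depend on time.

\begin{table}[H]
\centering\small
\caption{Path spaces. Here $K\subseteq\R^d$ is compact, $C,p>0$, $w:\N\to[0,\infty)$ and $\bar w(n)=\max_{0\le i\le m}w(|n-i|)$. In the last row $p\ge1$, $\nu<1-p$, $\zeta$ is the Riemann zeta function, and the last factor is $1$ if $p=1$.}\label{tab:rates}
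\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Space}&\textbf{Condition on the path}&$\beta(n)$\\
\midrule
$K^\Z$&$x_k\in K$&$\diam K$\\
$K^w$&$\dist(x_k,K)\le w(|k|)$&$\diam K+\bar w(n)+\bar w(\bar n)$\\
$K^\infty_{C,p}$&$x_0\in K$, \ $\|x_k-x_{k-1}\|^p\le C(t_{k+1}-t_k)$&$(|n|-N_T)(C\delta_+)^{1/p}$\\
$K^\nu_{C,p}$&$x_0\in K$, \ $\sum_k\frac{\|x_k-x_{k-1}\|^p}{(t_{k+1}-t_k)\max\{1,|k|\}^\nu}\le C$&$(C\delta_+)^{1/p}\big(1+2\zeta(\frac{\nu}{1-p})\big)^{(p-1)/p}$\\
\bottomrule
\end{tabular}
\end{table}

\begin{theorem}[GHTs are Universal; {\cite[Theorem 4.11 and Corollary 4.14]{AKP}}]\label{thm:main}
There is a GHT $\hat F$ with horizon $N_T$ such that
\[
\sup_{n\in\Z}\sup_{x\in\K}\frac{\dY(F(x)_n,\hat F(x)_n)}{\max\{c_{AC}(n,\eps),\,c_\eps(n),\,\hat c(n)\}}<\eps,
\]
where $\hat c(n)=\max\{1,\frac8\eps\sup_{x\in\K}\dY(\hat F(x)_n,\hat F(x)_{\bar n})\}$. Its components have the following sizes.
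\begin{enumerate}
\item \textbf{Encoder:} as in Table~\ref{tab:enc}, with $H=H_f$, $\tau=\xi/(4\sqrt LR^\alpha)$, and one more neuron in the last hidden layer.
\item \textbf{Decoder:} as in Theorem~\ref{thm:static} for $\rho|_Z$, with any splitting $\eps_A+\eps_Q+\eps_{NN}=\eps/8$.
\item \textbf{Hypernetwork:} multi-index $(P,M,M,P)$, where $P$ is the number of encoder parameters and $M$ is the least positive integer with $2\lfloor M/2\rfloor\lfloor M/(4P)\rfloor\ge N_T$.
\end{enumerate}
\end{theorem}

\begin{remark}[Approximation without Size Estimates]\label{rem:affine}
If (1)--(3) are not required, Theorem~\ref{thm:static} is the only ingredient needed. Apply it to the $\alpha^2$-H\"older map $(n,z)\mapsto\rho(f(t_n,z))$ on $\bigcup_{|n|\le N_T}\{n\}\times K_n$. Take the affine map $z\mapsto(n,z)$ as encoder, and let $h$ add $1$ to the bias that stores $n$. (For classical $\sigma$ use \eqref{eq:id}; the proof of Theorem~\ref{thm:static} tolerates small errors in the scores.) This gives \eqref{eq:window} below, and the rest of the proof is unchanged.
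\end{remark}

\section{Discussion}\label{s:disc}

Nothing in this section is used in the proofs.

\subsection{Comparison with the Original Estimates}
The bounds of \cite{AKP} involve an unspecified absolute constant $c$, which may be enlarged; take $c\ge4$.

\step{Decoder.} Ours has depth $1$, width $\max\{L,N\}$ and $L(L+3)+N(L+1)$ parameters. For $N\ge2$ this is within every column of \cite[Table 1]{AKP}, and for $N=1$ the decoder is constant. The exponent in \eqref{eq:N} equals $\lceil\alpha^{-1}\log_2(3C_\eta H\diam(Z)^\alpha/\eps_A)\rceil$. The bound in that table has a further factor $2c\lceil1/\alpha\rceil\log_2\kappa(Z)\ge1$ inside the logarithm.

\step{Encoder.} In \cite{AKP} the accuracy is $\xi/\max_nC_{K_n}$, where
\[
C_K=c\sqrt L\,\lceil1/\alpha\rceil\log_2\kappa(K)\diam(K)^\alpha\ge4\sqrt L\diam(K)^\alpha .
\]
It is thus at most our $\tau$ for $R=\max_n\diam K_n$. Put $u=(H/\tau)^{1/\alpha}$. If all $K_n$ are points, or if $u<1$, constant encoders suffice. Otherwise we compare with \cite[Table 2]{AKP}, counting the extra neuron.
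\begin{itemize}
\item \emph{Singular.} We have $W^{-\alpha D}\le W^{-\alpha\sqrt D}$, depth $3sD+2\le L(64sD+4)$, and width $\max\{s,W+2,L+2\}\le s(L-1)+\max\{s,5W+13\}$.
\item \emph{Smooth.} The depth is at most $L(2s+1)(2su)^s=O(L(1+s/4)^{2s/\alpha}u^{2s})$, and the width is $s+L+2\le sL+3$.
\item \emph{Classical.} The width is $s+L+2$, with at most $(s+L+2)^2$ weights and biases per layer.
\end{itemize}
The first two parameter counts follow from $P\le(J+1)(\text{width}+3)^2$, since $\text{width}+3$ is at most $L\max\{s+3,5W+16\}$ and $L(s+6)$ respectively.

\step{Hypernetwork and rates.} The integer $M$ is the one in \cite{AKP}. The rates \eqref{eq:worst} and \eqref{eq:rate} are at most those of \cite[Table 3]{AKP}, where we take the argument of $\zeta$ with the sign that makes the series converge. The exponential path spaces of \cite{AKP} fall under the row $K^w$, with $K=\{0\}$ and $w$ their defining bound. If that bound is imposed only for $n\ge0$, compactness of the path space forces $\X$ to be compact, and one takes $K=\X$.

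\subsection{Corrections}
Our definitions settle three points of indexing: windows have $m+1$ entries, the recursion for $\theta_k$ starts at $k=-N_T$, and the horizon is separate from the number $N$ of mixed points. The comparison above also corrects four table entries. The first three corrections agree with the arguments given in \cite{AKP}.

\begin{enumerate}
\item \emph{Table 1 needs $\diam(Z)^\alpha$ in place of $\diam Z$.} Shrinking $Z$ by a factor $t$ multiplies $H\diam Z$ by $t^{1-\alpha}$. For $\alpha<1$ the printed bound would therefore always allow $N=1$.

\item \emph{Table 1 needs quantization accuracy $\eps_Q/(3C_\eta)$ in place of $\eps_Q$.} In $\Y=\R^2$, let $\eta=\bar y+10\sum_jw_j\|y_j-\bar y\|\,e_2$ with $\bar y=\sum_jw_jy_j$. Let $Q_1$ have range $\{0,e_1\}$, and let $\rho(t)=te_1$ on $[0,1]$. For $\eps_Q=0.6$ the printed entry gives $q=1$, so all outputs lie on the arc $(t,20t(1-t))$. For continuous $\sigma$, an output with error at most $0.7$ would have to pass through $(\frac12,5)$, which is absurd.

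\item \emph{The singular column of Table 2 needs the factor $H$.} Given a network with $U$ neurons, colour each input by the sign of every pre-activation and the quarter of $[0,1)$ containing its fractional part. By van der Waerden's theorem, $\{1/S,2/S,\dots,1\}$ contains a monochromatic three-term progression for some $S=S(U)$. By induction on the layers, the network is affine on this progression. Its error in approximating $Ht^2/2$ on $[0,1]$ is thus at least $H/(4S^2)$.

\item \emph{The row $K^w$ of Table 3 needs $\bar w$ in place of $w$.} Take $\X=\Y=\R$, $F(x)_n=x_{n-1}$, $c_{AC}=1$, $K=\{0\}$ and $w(k)=k!$. Every GHT is bounded, so $\hat c$ is bounded and the error is $(|n|+1)!-O(1)$ as $n\to-\infty$. The printed rate is only $O(|n|!)$.
\end{enumerate}

\section{Proofs}\label{s:proofs}

\subsection{Proofs for the Static Case}

\begin{proof}[Proof of Theorem~\ref{thm:static}]\leavevmode
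\step{Step 1 -- Low Scores Receive No Weight:}
Let $w=\Pi(u)$ and $w_j>0$. Moving a little mass from coordinate $j$ to coordinate $i$ cannot decrease $\|w-u\|^2$, so $w_i-u_i\ge w_j-u_j$. Hence
\begin{equation}\label{eq:sparse}
w_j>0\quad\Longrightarrow\quad u_j\ge\max_iu_i-1 .
\end{equation}

\step{Step 2 -- The Transformer:}
Let $z_1,\dots,z_N\in Z$ be the centres of the cover, and choose $y_i$ in the range of $Q_q$ within $\eps_Q/(3C_\eta)$ of $\rho(z_i)$. Define $r_1>r$ by $3C_\eta Hr_1^\alpha=\eps_A+\eps_{NN}$, put $\lambda=3/(r_1^2-r^2)$, and let
\[
u_i(z)=\lambda\big(2\langle z,z_i\rangle-\|z_i\|^2\big)=\lambda\big(\|z\|^2-\|z-z_i\|^2\big).
\]
These scores are affine. Carrying $z$ through one hidden layer gives a network $\hat u$ with multi-index $(L,L,N)$ and $|\hat u_i-u_i|\le1$ on $Z$.

Fix $z\in Z$ and let $w=\Pi(\hat u(z))$. If $w_j>0$, then \eqref{eq:sparse} gives $u_j(z)\ge\max_iu_i(z)-3$, that is,
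\[
\|z-z_j\|^2\le\min_i\|z-z_i\|^2+3/\lambda\le r_1^2 .
\]
So every $y_j$ of positive weight lies within $e=Hr_1^\alpha+\eps_Q/(3C_\eta)$ of $\rho(z)$, and any two of them are within $2e$ of each other. Applying \eqref{eq:mix} at one of these points gives
\[
\dY(\hat\rho(z),\rho(z))\le2C_\eta e+e\le3C_\eta e=\eps_A+\eps_Q+\eps_{NN}.
\]

\step{Step 3 -- Counting Centres:}
In a closed ball of $Z$ of radius $t$, take a maximal set of points at mutual distance at least $t/2$. The open balls of radius $t/4$ around them are disjoint and lie in an open ball of radius $5t/4$, so there are at most $\kappa(Z)$ points. By maximality, the balls of radius $t/2$ around them cover the original ball. Iterating from $t=\diam Z$ gives \eqref{eq:N}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:enc}]
Write $g=(g_0,\dots,g_{L-1})$. After translations, $K\subseteq[0,R]^s$ and all $g_\ell\ge0$. In the first two cases, divide $[0,2R)^s$ into $G^s$ equal half-open cubes. The cube containing $x$ has number
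\[
k(x)=\sum_{i=1}^sG^{i-1}\Big\lfloor\frac{Gx_i}{2R}\Big\rfloor\in\{0,\dots,G^s-1\}.
\]
Choose $x^k\in K$ in cube $k$ if that cube meets $K$, and arbitrarily in $K$ otherwise.

\step{Case 1 -- Singular Activation:}
Take $G=W^D$ and $\mu=R^\alpha\tau$, so that $\|g(x)-g(x^{k(x)})\|\le H(2\sqrt sR/G)^\alpha\le2\mu$. Store the rounded values $b_{Lk+\ell}=\lfloor g_\ell(x^k)/\mu\rfloor$ as the digits of one integer $E=\sum_jb_jB^j$, in a sufficiently large base $B$. With $y=B^{-Lk}$,
\begin{equation}\label{eq:digit}
b_{Lk+\ell}=\lfloor EB^{-\ell}y\rfloor-B\lfloor EB^{-\ell-1}y\rfloor,\qquad 0\le\ell<L .
\end{equation}
The first hidden layer computes $k(x)$ with $s$ neurons, and the last evaluates \eqref{eq:digit} with $L+1$ neurons. The output $(\mu b_{Lk(x)+\ell})_\ell$ has error at most $(2+\sqrt L)\mu\le4\sqrt L\mu$.

It remains to pass from $k$ to $B^{-Lk}$. Write $k=Wk'+j$ with $0\le j<W$. For any constant $\gamma\in(0,1]$ and any $y\in[0,1]$,
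\[
y\gamma^j=\sum_{i=0}^{W-1}\gamma^i\big(y-|k-Wk'-i|\big)_+ .
\]
So three layers of $W+2$ neurons compute $(k,y)\mapsto(k',y\gamma^j)$: one for $k'=\lfloor k/W\rfloor$, one for the absolute values and one for the positive parts, each carrying at most two further numbers. Start from $(k,1)$ and apply this block with $\gamma=B^{-LW^e}$ for $e=0,\dots,sD-1$. This runs through the base-$W$ digits of $k$ and ends with $y=B^{-Lk}$.

\step{Case 2 -- Smooth Activation:}
Let $r=2sR/G$ be the $\ell^1$-diameter of a cube. Fix $\ell$ and consider the cones
\[
\psi_k(x)=g_\ell(x^k)-Hr^{\alpha-1}\|x-x^k\|_1 .
\]
Since $t^\alpha\le r^\alpha+r^{\alpha-1}t$ for $t\ge0$, we have $\psi_k\le g_\ell+Hr^\alpha$ on $K$. Also $\psi_{k(x)}(x)\ge g_\ell(x)-2Hr^\alpha$. Thus $\max\{0,\max_k\psi_k\}$ is within $2Hr^\alpha\le4R^\alpha\tau$ of $g_\ell$.

Let each layer carry $x$ and registers $v_0,\dots,v_{L-1}$, initially zero, and have one working neuron. The update
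\[
v_\ell\leftarrow\max\{v_\ell,\psi_k\}=(v_\ell-\psi_k)_++\psi_k
\]
takes $2s+1$ layers: $s$ to subtract $\psi_k$ one absolute value at a time, one for the positive part, and $s$ to add $\psi_k$ back. Perform it for every $k$ and $\ell$.

\step{Case 3 -- Classical Activation:}
Let $\phi_j$ be the $j$-fold iterate of $\sigma^\star$. We claim that the functions $\phi_j(\langle a,x\rangle+b)$, with $j\ge1$, $a\in\R^s$ and $b\in\R$, span a dense subspace of $C(K)$. For continuous non-polynomial $\sigma^\star$, the classical universal approximation theorem \cite{LLPS} states that those with $j=1$ already do. If $\sigma^\star$ is a polynomial, then $\deg\phi_j\ge2^j$. For fixed $j$ the span is then finite-dimensional, hence closed, so it contains the derivatives in $a$ at $a=0$. These are $x^\gamma\phi_j^{(|\gamma|)}(b)$, $\gamma\in\N^s$, and give all monomials of degree at most $2^j$. The claim follows from the Weierstrass theorem.

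Approximate each $g_\ell$ by a linear combination of such functions, and use the layers of Case~2. The working neuron evaluates a term in $j$ consecutive layers, and the term is then added to $v_\ell$. Pad with identity layers to any larger depth and apply \eqref{eq:id}.
\end{proof}

\subsection{Proofs for the Dynamic Case}

\begin{lemma}[Interpolation on the Integers]\label{lem:interp}
Let $a,b\in\N_+$, and let $v_1,\dots,v_{ab}\in\R^P$ have last coordinate zero. There is a ReLU network $\Phi$ with multi-index $(1,2a,bP,P)$ such that $\Phi(t)=v_t$ for $t=1,\dots,ab$.
\end{lemma}

\begin{proof}
Write $t=ib+j$ with $0\le i<a$ and $1\le j\le b$. The matrix $((j-l)_+)_{1\le j\le b,\,0\le l<b}$ is triangular with unit diagonal, so $v_{ib+j}=\sum_l(j-l)_+c_{il}$ for some vectors $c_{il}$ with last coordinate zero. Put $u_k=e_k$ for $k<P$ and $u_P=-(e_1+\dots+e_{P-1})$. Then $c_{il}=\sum_k\gamma_{ilk}u_k$ with all $\gamma_{ilk}\ge0$, as one sees by taking $\gamma_{ilP}$ large.

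Let $\phi_{lk}(t)=\gamma_{ilk}(t-ib-l)$ on each block $[ib+1,ib+b]$, and interpolate linearly between blocks. On $[1,ab]$, each $\phi_{lk}$ is a constant plus a linear combination of the same $2a$ functions $(t-ib-1)_+$ and $(t-ib-b)_+$. These form the first hidden layer, and $\Phi(t)=\sum_{l,k}(\phi_{lk}(t))_+\,u_k$ is the required network.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]\leavevmode
\step{Step 1 -- Encoders and Hypernetwork:}
For $|n|\le N_T$, Proposition~\ref{prop:enc} gives networks with a common multi-index that approximate $f(t_n,\cdot)$ within $\xi$ on $K_n$. To the last hidden layer of the $n$-th network add an idle neuron, with zero incoming and outgoing weights and with bias $n+N_T+1$. Call the resulting parameter vector $\theta_n\in\R^P$. One coordinate of $\theta_n$ now records the time, and another, which we list last, is zero for all $n$.

Let $a=\lfloor M/2\rfloor$ and $b=4\lfloor M/(4P)\rfloor$, so that $2a\le M$, $bP\le M$ and $ab\ge2N_T$. Apply Lemma~\ref{lem:interp} with $v_{n+N_T+1}=\theta_{n+1}$ for $-N_T\le n<N_T$ and the other $v_t$ zero. Let $h$ apply $\Phi$ to the time coordinate, and pad both hidden layers to size $M$. Then $h(\theta_n)=\theta_{n+1}$.

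\step{Step 2 -- Decoder:}
Theorem~\ref{thm:static} gives $\hat\rho$ within $\eps/8$ of $\rho$ on $Z$. This completes the definition of $\hat F$. For $|n|\le N_T$ and $x\in\K$, the point $\hat f_{\theta_n}(x_{[n]})$ is within $\xi$ of $f(t_n,x_{[n]})$ and so lies in $Z$. Therefore
\begin{equation}\label{eq:window}
\dY(F^\circ(x)_n,\hat F(x)_n)\le H_\rho\xi^\alpha+\frac\eps8=\frac\eps4,\qquad |n|\le N_T .
\end{equation}

\step{Step 3 -- Beyond the Horizon:}
We claim that, for all $n\in\Z$ and $x\in\K$,
\begin{equation}\label{eq:drift}
\dY(F^\circ(x)_n,F^\circ(x)_{\bar n})\le\tfrac38\,\eps\,c_\eps(n).
\end{equation}
This is immediate for $|n|\le N_T$ and for the rate \eqref{eq:worst}. For $|n|>N_T$, each row of Table~\ref{tab:rates} gives $\|x_{n-i}-x_{\bar n-i}\|\le\beta(n)$ for $0\le i\le m$. In the first three rows this is the triangle inequality. In the last it follows from H\"older's inequality,
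\[
\sum_k\|x_k-x_{k-1}\|\le(C\delta_+)^{1/p}\Big(\sum_k\max\{1,|k|\}^{\nu/(p-1)}\Big)^{(p-1)/p},
\]
where the last factor is $1$ if $p=1$. The left side of \eqref{eq:drift} is therefore at most
\[
\omega\big((|n|-N_T)\delta_++\sqrt{m+1}\,\beta(n)\big),
\]
without the first term if $f$ does not depend on time. Since $\sqrt{m+1}\le\frac32dm$ and $\omega(\frac32u)\le\frac32\omega(u)$, this proves \eqref{eq:drift} for the rate \eqref{eq:rate}.

\step{Step 4 -- Conclusion:}
Apply the triangle inequality along $F(x)_n$, $F^\circ(x)_n$, $F^\circ(x)_{\bar n}$, $\hat F(x)_{\bar n}$, $\hat F(x)_n$. By \eqref{eq:AC}, \eqref{eq:drift}, \eqref{eq:window} and the definition of $\hat c$,
\begin{align*}
\dY(F(x)_n,\hat F(x)_n)&\le\eps_0\,c_{AC}(n,\eps)+\tfrac38\eps\,c_\eps(n)+\tfrac14\eps+\tfrac18\eps\,\hat c(n)\\
&\le\big(\eps_0+\tfrac34\eps\big)\max\{c_{AC}(n,\eps),c_\eps(n),\hat c(n)\}.
\end{align*}
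As $\eps_0<\eps/4$, the theorem follows.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AKP} B.~Acciaio, A.~Kratsios and G.~Pammer. Designing universal causal deep learning models: The geometric (hyper)transformer. \emph{Mathematical Finance} 34(2):671--735, 2024. Numbering follows arXiv:2201.13094.

\bibitem{BDS} E.~Bru\`e, S.~Di Marino and F.~Stra. Linear Lipschitz and $C^1$ extension operators through random projection. \emph{Journal of Functional Analysis} 280, 2021. arXiv:1801.07533.

\bibitem{CJR} P.~Cheridito, A.~Jentzen and F.~Rossmannek. Efficient approximation of high-dimensional functions with neural networks. \emph{IEEE Transactions on Neural Networks and Learning Systems} 33, 2022.

\bibitem{GKL} L.~Galimberti, A.~Kratsios and G.~Livieri. Designing universal causal deep learning models: The case of infinite-dimensional dynamical systems from stochastic analysis. arXiv:2210.13300.

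\bibitem{HS} B.~Hanin and M.~Sellke. Approximating continuous functions by ReLU nets of minimal width. arXiv:1710.11278.

\bibitem{KL} P.~Kidger and T.~Lyons. Universal approximation with deep narrow networks. \emph{COLT}, 2020. arXiv:1905.08539.

\bibitem{KLLHD} A.~Kratsios, C.~Liu, M.~Lassas, M.~V.~de Hoop and I.~Dokmani\'c. An approximation theory for metric space-valued functions with a view towards deep learning. arXiv:2304.12231.

\bibitem{KP} A.~Kratsios and L.~Papon. Universal approximation theorems for differentiable geometric deep learning. \emph{Journal of Machine Learning Research} 23, 2022.

\bibitem{LLPS} M.~Leshno, V.~Ya.~Lin, A.~Pinkus and S.~Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. \emph{Neural Networks} 6:861--867, 1993.

\bibitem{LHSL} H.~Liu, J.~Y.-C.~Hu, Z.~Song and H.~Liu. Attention mechanism, max-affine partition, and universal approximation. arXiv:2504.19901.

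\bibitem{MA} A.~Martins and R.~Astudillo. From softmax to sparsemax: A sparse model of attention and multi-label classification. \emph{ICML}, 2016.

\bibitem{McS} E.~J.~McShane. Extension of range of functions. \emph{Bulletin of the American Mathematical Society} 40:837--842, 1934.

\bibitem{Nag} T.~Nagler. Optimal approximation of smooth functions by ReLU neural networks. arXiv:2610.22693.

\bibitem{SYZcomp} Z.~Shen, H.~Yang and S.~Zhang. Nonlinear approximation via compositions. \emph{Neural Networks} 119, 2019. arXiv:1902.10170.

\bibitem{SYZfloor} Z.~Shen, H.~Yang and S.~Zhang. Deep network with approximation error being reciprocal of width to power of square root of depth. \emph{Neural Computation} 33, 2021. arXiv:2006.12231.

\bibitem{SYZthree} Z.~Shen, H.~Yang and S.~Zhang. Neural network approximation: Three hidden layers are enough. \emph{Neural Networks} 141, 2021.

\bibitem{SL} Z.~Shi and W.~Liao. Learning theory of transformers: Local-to-global approximation via softmax partition of unity. arXiv:2605.08811.

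\bibitem{YSJ} C.~Yun, S.~Sra and A.~Jadbabaie. Small ReLU networks are powerful memorizers: A tight analysis of memorization capacity. \emph{NeurIPS}, 2019. arXiv:1810.07770.

\end{thebibliography}
\end{document}
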